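# The Limits of Additive Group Influence: A Lower Bound for Every Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions and datamodels predict the effect of deleting a group of training points by adding up one score per point. Saunshi et al. (2022) showed that this can fail for a model's output probability, and gave an example in which passing to the margin repairs it exactly. We determine how far such a repair can go when one may choose the learning algorithm, any monotone link function, and interactions of any fixed order. Our setting is noiseless linear classification with about $N$ examples in $n$ dimensions. The results are: (a) For any fixed $\eta>0$, every learner has a task on which its accuracy is at most $\frac12+2\Delta+\eta$, where $\Delta$ is the expected error of the best such datamodel on groups of at most $(N/n)\,\mathrm{polylog}\,N$ points. This holds for $N$ up to $\exp(n^{\Omega(1)})$. (b) The factor $2$ is optimal, and for polynomial $N$ the largest group size at which accuracy and additivity can coexist is $\Theta(N/n)$. (c) A noise stability theorem for polynomial threshold functions under deletion of entire overlapping groups, which drives the proof.

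## 1 Introduction

A basic question about a trained model is what it would have predicted had some group of training points been left out. The standard answer is additive: each point gets a score, from influence functions (Koh and Liang, 2017) or from a linear datamodel (Ilyas et al., 2022), and the scores in the group are summed. In experiments this often works well (Koh et al., 2019).

Saunshi, Gupta, Braverman and Arora (2022) examined this using harmonic analysis. Suppose each training point is kept with probability $p$, and let $f$ be the resulting output on a test input. Their Theorem 4.1 writes the influence of a group $I$ as an additive term plus a remainder. Their Lemma A.2 bounds the remainder by $(1-p)^{-|I|/2}\sqrt{B_{\ge2}}$, where $B_{\ge 2}$ is the residual of the best linear datamodel. They then consider an output probability that is a sigmoid of the number of relevant points present. Its group influences are far from additive, yet those of its *margin* are exactly additive (their Corollary 4.3). They suggest that the use of margins may help explain the additivity seen in practice.

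This invites a stronger hope. Perhaps non-additivity is an artifact, which can be removed by a better link function, by a few interaction terms, or by a training procedure designed with attribution in mind. A counterexample for one function or one algorithm cannot rule this out.

The present paper rules it out. Already for linear classification, *accuracy itself forces non-additivity*. With $N$ examples in $n$ dimensions, subsampling makes group influence nearly additive for groups much smaller than $N/n$, which are too small to move the prediction much. We show that no accurate learner gets substantially beyond this scale.

### 1.1 Our framework (datamodels with a link)

A *task* consists of a vector $s\in\{\pm1\}^n$ and a distribution on inputs $a\in\{0,\pm1\}^n$ satisfying $\langle s,a\rangle\in\{\pm1\}$. The label of $a$ is $\langle s,a\rangle$. Tasks are thus special cases of both halfspace learning and noiseless linear regression.

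A *learner* is any function $G$ that maps a finite sequence $Z$ of labeled examples and a test input $v$ to a probability $G(Z,v)\in[0,1]$ of predicting $+1$. All randomness in training, including $p$-biased subsampling, is averaged into $G$. We assume nothing about architecture or running time. For a task and a size $M$, the accuracy $\mathrm{acc}$ is the probability of a correct prediction when $Z$ consists of $M$ independent examples and $v$ is a fresh input.

For $x\in\{0,1\}^M$, let $Z_x$ be the subsequence of examples with $x_i=1$.

**Definition 1.1.** A *datamodel of order $d$* is a function $\psi(L(x))$, where $L$ is a real polynomial of degree at most $d$ and the *link* $\psi:\mathbb R\to[0,1]$ is monotone. The best achievable error on groups of size at most $k$ is
$$\Delta_{d,k}(Z,v)=\inf_{\psi,L}\ \max_{x\text{ with at most }k\text{ zeros}}\big|G(Z_x,v)-\psi(L(x))\big| .$$

Both $L$ and $\psi$ may depend arbitrarily on the learner, the dataset and the test input. The sigmoid example above, kernel votes and the one-nearest-neighbor rule all have $\Delta_{1,k}=0$ for every $k$. A constant datamodel shows that always $\Delta_{d,k}\le\frac12$. Some restriction on the link is necessary, since every function of $x$ is a function of $\sum_i2^ix_i$.

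In this framework we obtain the following.

1. A sharp inequality between accuracy and datamodel error, valid for every learner (Theorem 2.1). It implies that the remainder in the formula of Saunshi et al. must reach about half the margin (Corollary 2.2).
2. A matching learner, which locates the threshold at group size $N/n$ (Section 2.3).
3. A stability theorem: under uneven random subsampling, a datamodel of fixed order barely reacts to the loss of one whole group out of many (Section 3).
4. A family of tasks on which every accurate learner must react to such a loss (Section 4).

### 1.2 Other related work

Koh et al. (2019) show that their empirical findings on group effects need not hold in general. Hu et al. (2024) and Huang et al. (2024) exhibit failures of additive approximations for least squares. Rubinstein and Hopkins (2025) prove upper and lower bounds on the error of influence functions and Newton steps for logistic regression. These are the closest negative results we know, and each concerns a particular learning algorithm and particular attribution methods. Our bound covers all learners and all datamodels of fixed order. This includes pairwise corrections of the kind proposed by Basu et al. (2020) and Heo et al. (2026). Bilodeau et al. (2024) prove impossibility theorems for the different problem of feature attribution.

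The scale $N/n$ also appears in targeted poisoning, where Hanneke et al. (2022) show that replacing this many points can change a typical prediction. That result concerns how large a group's effect is, and a large effect may still be perfectly additive. Our upper bound uses the familiar stabilizing effect of bagging (see Soloff et al., 2024).

The obstruction we find resembles the AND of ORs of Minsky and Papert (1969). Our proof uses the average sensitivity bound of Diakonikolas et al. (2014), and adapts their reduction from noise sensitivity to average sensitivity, which follows Peres (2004). We borrow a rotation idea from Kane (2011). Lemma 3.2 is in the spirit of the block restriction lemma of Kabanets, Kane and Lu (2017).

## 2 Accuracy versus additivity of group influence

### 2.1 The lower bound

**Theorem 2.1 (Accuracy forces non-additivity).** For every $d\ge1$ there is a constant $C_d$ with the following property. Let $\eta\in(0,\frac12]$ and $N\ge n\ge2$, and put
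$$r=\left\lceil \frac{2\log N}{\log n}\right\rceil,\qquad K=(r/\eta)^{C_d}.$$
Suppose $n\ge K$ and $k\ge KN/n$. Then for every learner there are a task and a dataset size $M\in[N,4N]$ for which
$$\mathrm{acc}\ \le\ \tfrac12+2\,\mathbb E\,\Delta_{d,k}(Z,v)+\eta. \tag{1}$$

For fixed $d$ and $\eta$, the factor $K$ is a constant when $N$ is polynomial in $n$, and it is always at most polylogarithmic in $N$. When $N$ is proportional to $n$, the offending groups have *constant size*. A learner with exactly additive group influence, under any link, does essentially no better than guessing.

The expectation in (1) is over ordinary i.i.d. datasets and test points. A window of sizes is needed, because a learner told the exact size could detect every deletion and respond with a coin flip.

We sketch the proof in Section 4 and give it in full in Appendix A.3.

### 2.2 Can the margin restore additivity?

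Let $f(x)$ be any real score computed from $Z_x$ and $v$, for instance the log-odds of the label $+1$ averaged over training seeds. Let $x$ be $p$-biased, and write $x|_{I\to0}$ for $x$ with the coordinates in $I$ set to zero. The influences studied by Saunshi et al. are
$$\mathrm{Inf}_i(f)=\mathbb E_x[f(x|_{i\to1})-f(x|_{i\to0})],\qquad \mathrm{Inf}_I(f)=\mathbb E_x[f(x)-f(x|_{I\to0})].$$
The largest remainder in their formula, over groups of size at most $k$, is
$$\mathrm{Rem}_k=\max_{|I|\le k}\Big|\mathrm{Inf}_I(f)-p\sum_{i\in I}\mathrm{Inf}_i(f)\Big|.$$

**Corollary 2.2.** Take the parameters of Theorem 2.1 with $d=1$, any $p\in(0,1)$ and any $\mu>0$. Let $y$ be the test label. Suppose that on every task and every size in $[N,4N]$, the average margin $y\,\mathbb E_xf(x)$ is at least $\mu$ with probability at least $1-\epsilon$. Then on some task and size in this range,
$$\mathbb E\min\{\mathrm{Rem}_k,\mu\}\ \ge\ \big(\tfrac12-\epsilon-\eta\big)\mu .$$

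So, however the score is defined, the remainder is comparable to the margin itself.

### 2.3 How tight is the bound?

The *span learner* predicts by linear interpolation when $v$ lies in the span of the training inputs, and flips a coin otherwise.

**Proposition 2.3.**

(a) For any $[0,1]$-valued $f$ we have $\mathrm{Rem}_k\le(pk)^2$.

(b) Run the span learner on a $p$-biased subsample, where $p\in(0,1]$. On every task and for every $k$,
$$\mathrm{acc}\ge1-\frac{n}{2p(M+1)},\qquad \Delta_{1,k}\le\min\Big\{\frac14,(pk)^2\Big\}.$$

(c) There is a learner with $\Delta_{1,k}=0$ for all $k$ and $\mathrm{acc}\ge1-3^n/(2(M+1))$ on every task.

By (b), the factor $2$ in (1) cannot be lowered. By (c), the theorem needs some upper limit on $N$.

Now let $k_d^\star(n,N)$ be the largest $k$ for which some learner has $\mathrm{acc}\ge0.9$ and $\mathbb E\Delta_{d,k}\le0.1$ on all tasks and all sizes in $[N,4N]$.

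**Corollary 2.4 (The threshold).** For each $d$ there is $c_d>0$ such that, for all sufficiently large $n$ and $5n\le N\le\exp(n^{c_d})$,
$$\Big\lfloor\frac{N}{20n}\Big\rfloor\ \le\ k_d^\star(n,N)\ \le\ \Big(\frac{30\log N}{\log n}\Big)^{C_d}\frac Nn .$$
In particular $k_d^\star=\Theta(N/n)$ when $N$ is bounded by a fixed polynomial in $n$.

Accuracy alone therefore costs $O(n)$ examples. Accuracy together with a good fixed-order datamodel for all groups costs $\exp(n^{\Omega(1)})$. The proofs are in Appendix A.1.

## 3 Noise stability of low-order datamodels

### 3.1 Preliminaries: harmonic analysis

Polynomials on $\{0,1\}^M$ are taken to be multilinear. We use two published facts.

**Fact 1** (Diakonikolas et al., 2014; Theorem 1.2 of the arXiv version). If $F$ is the sign of a polynomial of degree at most $d$ in $\ell$ uniform bits, then flipping one uniformly chosen bit changes $F$ with probability at most $2\ell^{-2^{-d}}$.

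**Fact 2** (hypercontractivity; O'Donnell, 2014, Theorem 10.21). Let $h$ have degree at most $d$ in independent bits, each taking both values with probability at least $\nu$. Then $\mathbb Eh^4\le(9/\nu)^d(\mathbb Eh^2)^2$.

### 3.2 Why should a datamodel overlook an entire group?

Let $I_1,\dots,I_m\subseteq[M]$ be groups such that each point lies in at most $r$ of them. We subsample each group at a slightly different rate.

**Definition 3.1 (Uneven thinning).** Put $\lambda=1/(6r)$. Draw independent uniform angles $\phi_1,\dots,\phi_m$ and define the *rates*
$$t_l=1-2\lambda-\lambda\cos\phi_l .$$
Given $t$, draw independent bits $x_i$ with means $\pi_i(t)=\prod_{l:\,i\in I_l}t_l$.

A point in no group is always kept. Every other point has $\pi_i(t)\in[\frac12,1-\lambda]$.

**Theorem 3.1 (Stability under group deletion).** For every $d$ there is $C'_d$ such that the following holds for $\delta\in(0,\frac12]$ and $m\ge(r/\delta)^{C'_d}$. Let $x$ be an uneven thinning and let $j$ be independent and uniform in $[m]$. Then every datamodel of order $d$ satisfies
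$$\mathbb E\,\big|\psi(L(x))-\psi(L(x|_{I_j\to0}))\big|\le\delta .$$

There is no condition on the sizes of the groups or on the coefficients of $L$. The randomness of the rates is essential. With fixed rates and very large groups of equal size, a threshold on $\sum_ix_i$ detects the loss of any group. Ordinary noise stability does not suffice here, because $x|_{I_j\to0}$ can be exponentially unlikely under the law of $x$.

The proof combines two lemmas. The first lets us replace a sparse random set of bits by their means. Membership in that set may be arbitrarily correlated.

**Lemma 3.2.** Let $x$ have independent bits, each taking both values with probability at least $\nu$. Let $R$ be a random set, independent of $x$, with $\Pr[i\in R]\le\kappa$ for all $i$. If $H$ has degree at most $d$ and no zero on the cube, then
$$\Pr\big[H(x)\cdot\mathbb E[H(x)\mid R,x_{R^c}]\le0\big]\le O_d(1)\,\nu^{-d}\kappa^{2^{-d-1}} .$$

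The second concerns polynomials in the rates.

**Lemma 3.3.** Let $Q$ be a polynomial in $b$ real variables, of total degree at most $rd$ and of degree at most $d$ in each variable. Let $t_1,\dots,t_b$ be independent rates and let $j$ be independent and uniform in $[b]$. For $\delta\in(0,\frac12]$ and $b\ge(r/\delta)^{O_d(1)}$,
$$\Pr\big[Q(t)\,Q(t|_{j\to0})<0\big]\le\delta .$$

*Proof sketch for Theorem 3.1.* It suffices to treat the sign of a polynomial. Hide $j$ among $b$ random groups, with $1\ll b\ll m$. Their union is sparse, so Lemma 3.2 lets us replace its bits by their means. What remains is a polynomial in $b$ rates, and deleting $I_j$ amounts to setting $t_j=0$. By Lemma 3.3 this rarely changes the sign. Details are in Appendix A.2.

## 4 Tasks on which accuracy forces non-additivity

### 4.1 Categorical data with unknown frequencies

**Example 1.** Let $w$ be odd and $q=\lfloor n/w\rfloor\geq 2$. Index $wq$ of the coordinates by pairs $(l,c)$, where $l\in[w]$ is a *field* and $c\in[q]$ is a *category*. A task is specified by $s$ and by distributions $P_1,\dots,P_w$ on $[q]$. To draw an example:

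1. Choose a category $c_l\sim P_l$ independently in each field.
2. Independently, choose $u\in\{\pm1\}^w$ uniformly subject to $|\sum_lu_l|=1$.
3. Set $a_{(l,c_l)}=u_l\,s_{(l,c_l)}$ for each $l$, and set all other coordinates to zero.

The label is $\langle s,a\rangle=\sum_lu_l$.

We draw $s$ uniformly and each $P_l$ uniformly from the simplex. We also draw $\Lambda$ uniformly from $[2N,3N]$. These choices are independent. The dataset $Z$ has $M\sim\mathrm{Poisson}(\Lambda)$ examples, and $(v,y)$ is a fresh test example.

From now on $c_l$ denotes the category of $v$ in field $l$, and $I_l$ is the group of training points that share it. Call field $j$ *pivotal* if the other $w-1$ fields contribute a total of zero to $\langle s,v\rangle$. Exactly $(w+1)/2$ fields are pivotal.

**Known versus unknown frequencies.** If the $P_l$ were known, each training example $(a,y')$ could cast the vote $y'\sum_la_{(l,c_l)}v_{(l,c_l)}/P_l(c_l)$. Given $v$, this vote has mean $y/w$, and its second moment averaged over $v$ is at most $wn$. By Chebyshev's inequality, the sign of the total vote errs with probability at most $w^3n/M$. This learner has $\Delta_{1,k}=0$. The lower bound thus comes from the need to adapt to unknown frequencies.

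### 4.2 A harmless deletion and a fatal one

Choose a uniformly random set $J$ of $m$ fields. Apply uneven thinning to the groups $(I_l)_{l\in J}$, and let $S=Z_x$ be the result. Then choose $j$ uniformly in $J$ and delete the rest of $I_j$, obtaining $S'$.

The first deletion is harmless, because $S$ looks like an untouched dataset from another task.

**Lemma 4.1.** The total variation distance between $(S,v,y)$ and $(Z,v,y)$ is at most
$$\tfrac12\sqrt{e^{3m^2/w}-1}+\frac{6m}{q+1}.$$

The second deletion is fatal, because it erases all information about one coordinate of $s$.

**Lemma 4.2.** For every learner, $\mathbb E\big[\mathbf 1\{j\text{ is pivotal}\}\;y\,(2G(S',v)-1)\big]=0$.

*Proof sketch for Theorem 2.1.* Take $w\gg m^2$. By Lemma 4.1, the learner is about as accurate on $S$ as on $Z$. By Lemma 4.2, its accuracy on $S'$ is $\frac12$ when $j$ is pivotal. With high probability, both sets are obtained by deleting $O(mwN/n)$ points, and no point lies in more than $r$ of the thinned groups. Theorem 3.1 then says that a datamodel gives nearly the same answer on $S$ and $S'$. Its two errors must therefore add up, on average, to nearly $\mathrm{acc}-\frac12$.

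The argument inspects only these two random groups, whose distribution depends on neither the learner nor the datamodel.

## 5 Conclusion

The margin can remove non-additivity caused by saturation, as Saunshi et al. observed. We have identified a second source of non-additivity, which survives every monotone link, every fixed order of interaction and every choice of learner. It arises when a prediction depends on many pieces of evidence whose frequencies are not known in advance.

The theorem is about the worst task, and its constants are large, so it does not contradict the additivity measured on image benchmarks. It also does not cover datamodels whose order grows with the problem, such as the tensor network models of Heidari et al. (2026). Two quantitative questions remain open: the correct dependence on $d$, and the gap between $\exp(n^{c_d})$ and $3^n$ in the number of examples needed for additivity on all groups.

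## A Omitted proofs

### A.1 Proofs for Section 2

Theorem 2.1 is proved in Appendix A.3. Here we prove the other statements.

**Proof of Corollary 2.2.** Let $\psi(z)$ be $\frac12+\frac z{2\mu}$ clipped to $[0,1]$, and define the learner $G(Z,v)=\psi(\mathbb E_xf(x))$. Its accuracy is at least $1-\epsilon$. After $I$ is deleted from $Z$, its output is $\psi(\mathbb E_xf-\mathrm{Inf}_I(f))$.

The function $\psi(\mathbb E_xf-p\sum_{i\in I}\mathrm{Inf}_i(f))$ is a datamodel of order $1$, and $\psi$ is $\frac1{2\mu}$-Lipschitz. Together with $\Delta_{1,k}\le\frac12$, this gives $2\Delta_{1,k}\le\min\{\mathrm{Rem}_k,\mu\}/\mu$. Substituting in (1) proves the claim. ∎

**Proof of Proposition 2.3.** (a) Since $p\,\mathrm{Inf}_i(f)=\mathbb E_x[f(x)-f(x|_{i\to0})]$, the remainder for $I$ is the expectation of
$$f(x)-f(x|_{I\to0})-\sum_{i\in I:\,x_i=1}\big(f(x)-f(x|_{i\to0})\big).$$
Let $A=\sum_{i\in I}x_i$. The expression vanishes when $A\le1$. Otherwise it is a sum of $A$ values of $f$ minus another such sum, so its absolute value is at most $A\le A(A-1)$. Finally, $\mathbb E[A(A-1)]\le(pk)^2$.

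(b) Among $h+1$ vectors in $\mathbb R^n$, at most $n$ lie outside the span of the others. By exchangeability, a test input lies outside the span of $h$ training inputs with probability at most $n/(h+1)$. For $h\sim\mathrm{Bin}(M,p)$ we have $\mathbb E\frac1{h+1}\le\frac1{p(M+1)}$. The learner errs only through its coin flip, which gives the accuracy bound.

On every subset of $Z$, the learner gives the correct label a probability in $[\frac12,1]$. A constant datamodel therefore has error at most $\frac14$. The bound $(pk)^2$ follows from (a), whose proof also covers $p=1$, with clipping to $[0,1]$ as the link.

(c) Predict the stored label if $v$ occurs in the training set, and flip a coin otherwise. The output is a monotone function of the number of surviving copies of $v$. There are at most $3^n$ inputs, so by exchangeability $v$ is unseen with probability at most $3^n/(M+1)$. ∎

**Proof of Corollary 2.4.** For the lower bound on $k_d^\star$, use Proposition 2.3(b) with $p=5n/N$. The accuracy is at least $0.9$, and $(pk)^2\le\frac1{16}$ for $k\le N/(20n)$.

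For the upper bound, take $\eta=0.1$ and $c_d=1/(2C_d)$. Then $K\le(30\log N/\log n)^{C_d}\le n$ for large $n$. If $k\ge KN/n$ and $\mathbb E\Delta_{d,k}\le0.1$ on all tasks and sizes, then (1) gives a task and size with $\mathrm{acc}\le0.8$. ∎

### A.2 Proofs for Section 3

Let $\tilde x$ be an independent copy of $x$, and let $x^R$ equal $\tilde x$ on $R$ and $x$ elsewhere. Put $\alpha=2^{-d-1}$.

**Lemma A.1.** In the setting of Lemma 3.2, $\Pr[H(x)H(x^R)<0]\le O_d(\kappa^\alpha)$.

*Proof.* We may assume $0<\kappa\le\frac12$. Fix $H$ and the law of $x$. Let $\Phi(\kappa)$ be the supremum of the probability in question over all random sets with marginals at most $\kappa$.

Take independent copies $R_1,\dots,R_\ell$ of such a set, where $\ell=\lceil\kappa^{-1/2}\rceil$. Let $R'_h$ consist of the points that lie in $R_h$ and in no other copy. For $z\in\{0,1\}^\ell$, let $X(z)$ equal $\tilde x$ on $\bigcup_{h:z_h=1}R'_h$ and $x$ elsewhere.

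The sets $R'_h$ are disjoint, so $H(X(z))$ has degree at most $d$ in $z$. Also, for every $z$ and $h$, the pair consisting of $X(z)$ and its value after flipping $z_h$ has the law of $(x,x^{R'_1})$. Apply Fact 1 conditionally on the sets, $x$ and $\tilde x$, and then average. This gives
$$\Pr[H(x)H(x^{R'_1})<0]\le2\ell^{-2^{-d}}\le2\kappa^\alpha .$$

The pair $(x^{R'_1},x^{R_1})$ has the law of $(x,x^{R_1\setminus R'_1})$. The set $R_1\setminus R'_1$ has marginals at most $(\ell-1)\kappa^2\le\kappa^{3/2}$. Hence
$$\Phi(\kappa)\le2\kappa^\alpha+\Phi(\kappa^{3/2}).$$
A union bound gives $\Phi(\kappa')\le M\kappa'$, which tends to zero with $\kappa'$. We may therefore iterate:
$$\Phi(\kappa)\le2\sum_{h\ge0}\kappa^{\alpha(3/2)^h}\le2\kappa^\alpha\sum_{h\ge0}2^{-\alpha((3/2)^h-1)}=O_d(\kappa^\alpha).\qquad∎$$

**Proof of Lemma 3.2.** Let $Y$ be a nonzero polynomial of degree at most $d$ with mean zero. By Hölder's inequality and Fact 2,
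$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge(\nu/9)^{d/2}\|Y\|_2 .$$
By Cauchy–Schwarz, $\frac12\mathbb E|Y|=\mathbb E[Y\mathbf 1_{Y>0}]\le\|Y\|_2\Pr[Y>0]^{1/2}$, and the same holds for $-Y$. So $Y$ takes each sign with probability at least $\frac14(\nu/9)^d$.

Now fix $R$ and $x$ with $H(x)\bar H\le0$, where $\bar H=\mathbb E[H\mid R,x_{R^c}]$. The restriction of $H$ to the coordinates in $R$ is nonconstant, since $H$ has no zeros. Apply the previous paragraph to this restriction minus $\bar H$. It follows that $H(x^R)$ has the sign opposite to $H(x)$ with probability at least $\frac14(\nu/9)^d$. Therefore
$$\Pr[H(x)\bar H\le0]\le4(9/\nu)^d\,\Pr[H(x)H(x^R)<0],$$
and Lemma A.1 finishes the proof. ∎

**Proof of Lemma 3.3.** Set
$$D=rd,\qquad \gamma=\frac{\lambda}{4d^2},\qquad \tau=\frac{\gamma^{d-1}}{2d},\qquad \epsilon=\frac{\delta}{28D},\qquad b_0=\Big(\frac{6D}{\lambda\epsilon^2\tau}\Big)^2 .$$
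We prove the claim for $b\ge4b_0/\delta$. This threshold is at most $(r/\delta)^{O_d(1)}$.

*Step 1: rotate all angles together.* Fix $\phi$, and let $\Gamma(\omega)$ be the value of $Q$ at the rates with angles $\phi_l+\omega$. This is a trigonometric polynomial of degree at most $D$. So $e^{\mathrm iD\omega}\Gamma(\omega)$ is a polynomial in $e^{\mathrm i\omega}$ of degree at most $2D$. If that polynomial is nonzero, with roots $z_h$, then
$$|\Gamma'(\omega)/\Gamma(\omega)|\le D+\sum_h|e^{\mathrm i\omega}-z_h|^{-1}.$$
A disc of radius $\epsilon$ covers at most a fraction $\arcsin(\epsilon)/\pi\le\epsilon/2$ of the unit circle. Hence $|\Gamma'|\le(3D/\epsilon)|\Gamma|$ outside a fraction $D\epsilon$ of the values of $\omega$. This is also true when $\Gamma\equiv0$. Since the law of $\phi$ is invariant under rotation,
$$\Pr\Big[\lambda\Big|\sum_l\sin\phi_l\,\partial_lQ(t)\Big|>\frac{3D}\epsilon|Q(t)|\Big]\le D\epsilon. \tag{2}$$

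*Step 2: most partial derivatives are small.* The quantity $V=\sum_l\sin^2\phi_l\,(\partial_lQ(t))^2$ is a function of $t$. Given $t$, the signs of the $\sin\phi_l$ are independent and uniform, so the sum in (2) has second moment $V$ and fourth moment at most $3V^2$. By the Paley–Zygmund inequality, its absolute value is at least $\sqrt V/2$ with conditional probability at least $\frac3{16}$. Thus (2) implies
$$\Pr\Big[\sqrt V>\frac{6D}{\lambda\epsilon}|Q(t)|\Big]\le6D\epsilon .$$
Outside this event, at most $b_0$ indices $l$ satisfy both $|\sin\phi_l|\ge\epsilon$ and $|\partial_lQ(t)|>\tau|Q(t)|$. Since $\Pr[|\sin\phi_j|<\epsilon]\le\epsilon$,
$$\Pr\big[|\partial_jQ(t)|>\tau|Q(t)|\big]\le7D\epsilon+b_0/b\le\delta/2. \tag{3}$$

*Step 3: extrapolate to zero.* Given $j$ and the rates other than $t_j$, let $h(z)=Q(t|_{j\to z})$. This polynomial has degree at most $d$. By (3) and Markov's inequality, with probability at least $1-\delta$ the set
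$$E=\{z\in[0,1]:|h'(z)|\le\tau|h(z)|\}$$
has mass at least $\frac12$ under the law of a rate. Suppose this happens.

Under that law, an interval of length $2\gamma$ has mass at most
$$\tfrac1\pi\arccos(1-2\gamma/\lambda)\le\sqrt{\gamma/\lambda}=\tfrac1{2d}.$$
We can therefore greedily choose $d$ points of $E$ at pairwise distances at least $\gamma$. Write $\|\cdot\|$ for the supremum norm on $[0,1]$. Lagrange interpolation of $h'$ at these points gives
$$\|h'\|\le d\gamma^{1-d}\tau\|h\|=\tfrac12\|h\| .$$
If $h$ has a zero in $[0,1]$, then $\|h\|\le\|h'\|$, which forces $h\equiv0$. So $h$ does not change sign on $[0,1]$, and $h(t_j)h(0)\ge0$. ∎

**Proof of Theorem 3.1.** Write $\psi(L(x))=\int_0^1\mathbf 1\{\psi(L(x))>z\}\,dz$. Because $\psi$ is monotone and the cube is finite, each indicator equals $\mathbf 1\{H(x)>0\}$ for some $H$ of degree at most $d$ without zeros. It suffices to prove that every such $H$ satisfies
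$$\Pr[H(x)H(x|_{I_j\to0})<0]\le\delta. \tag{4}$$
Substitute $x_i=1$ for the points in no group. Given $t$, each remaining bit takes both values with probability at least $\lambda$.

Let $b\le(r/\delta)^{O_d(1)}$ be large enough for Lemma 3.3 with error $\delta/3$. Choose a uniform $b$-element set $U\subseteq[m]$, independently of $(t,x)$, and then choose $j$ uniformly in $U$. Put $R=\bigcup_{l\in U}I_l$.

Define $Q(t_U)$ by evaluating $H$ at $\pi_i(t)$ for $i\in R$ and at $x_i$ for $i\notin R$. As a polynomial in $t_U$, it has total degree at most $rd$ and individual degrees at most $d$. Let $\mathcal F=(t,U,j,x_{R^c})$. By multilinearity,
$$Q(t_U)=\mathbb E[H(x)\mid\mathcal F],\qquad Q(t_U|_{j\to0})=\mathbb E[H(x|_{I_j\to0})\mid\mathcal F].$$
The event in (4) implies at least one of the following three events.

1. $H(x)\,Q(t_U)\le0$. Given $t$, the set $R$ is independent of $x$ and has marginals at most $rb/m$. By Lemma 3.2, this event has probability at most $O_d(1)(6r)^d(rb/m)^\alpha$.

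2. $H(x|_{I_j\to0})\,Q(t_U|_{j\to0})\le0$. Given $t$ and $j$, the polynomial $H(x|_{I_j\to0})$ involves only bits outside $I_j$. Each of these lies in $R$ with probability at most $r(b-1)/(m-1)\le rb/m$. Lemma 3.2 gives the same bound.

3. $Q(t_U)\,Q(t_U|_{j\to0})<0$. Condition on $U$, the rates outside $U$, and $x_{R^c}$. This fixes the polynomial $Q$. The bits outside $R$ do not depend on $t_U$, so $t_U$ still consists of independent rates. By Lemma 3.3, the probability is at most $\delta/3$.

For a sufficiently large $C'_d$ and $m\ge(r/\delta)^{C'_d}$, we have $m\ge b$ and the first two probabilities are also at most $\delta/3$. ∎

### A.3 Proofs for Section 4

Condition on $s$ and $v$. The $P_l$ remain independent, and $P_l$ is Dirichlet with parameter $2$ at $c_l$ and $1$ elsewhere. So $\beta_l=P_l(c_l)$ has law $\mathrm{Beta}(2,q-1)$, with mean $2/(q+1)$. It is independent of the relative frequencies of the other categories.

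We also use Poisson thinning. Take an i.i.d. sequence of Poisson length, and keep each term independently with a probability depending on its value. The result is again an i.i.d. sequence of Poisson length, and the expected count of each value is multiplied by its retention probability.

**Proof of Lemma 4.1.** Condition on $s$, $v$ and the relative frequencies of the other categories. The law of $Z$ is then determined by $\Lambda$ and the odds $o_l=\beta_l/(1-\beta_l)$. The odds are independent, with density
$$\rho(z)=q(q-1)\,z\,(1+z)^{-(q+1)},\qquad z>0.$$

The retention probability of an example is a product over fields. Hence, given $(\Lambda,o,J,t)$, the sequence $S$ has exactly the law of a dataset with parameters $(\zeta\Lambda,o')$. Here
$$\zeta=\prod_{l\in J}\big(1-(1-t_l)\beta_l\big),\qquad o'_l=\begin{cases}t_lo_l&l\in J,\\ o_l&l\notin J.\end{cases}$$
It suffices to bound the distance between $(\zeta\Lambda,o')$ and $(\Lambda,o)$.

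First, $\Lambda$ is uniform on $[2N,3N]$ and independent of $(\zeta,o')$. For fixed $\zeta$, the distance between $\zeta\Lambda$ and $\Lambda$ is at most $3(1-\zeta)\le3\sum_{l\in J}\beta_l$. Replacing $\zeta\Lambda$ by $\Lambda$ therefore costs at most $6m/(q+1)$.

It remains to compare $o'$ with $o$. For fixed $t_l\in[\frac12,1]$, the density of $t_lo_l$ is
$$t_l^{-2}\,q(q-1)\,z\,(1+z/t_l)^{-(q+1)}\le4\rho(z).$$
After averaging over $t_l$, this density is $\xi(z)\rho(z)$ for some $0\le\xi\le4$ with $\mathbb E\xi(o_l)=1$. In particular $\mathbb E\xi(o_l)^2\le4$.

The likelihood ratio of $o'$ with respect to $o$ is $\mathcal L=\mathbb E_J\prod_{l\in J}\xi(o_l)$. With $J'$ an independent copy of $J$,
$$\mathbb E\mathcal L^2\le\mathbb E\,4^{|J\cap J'|}=\mathbb E\sum_{T\subseteq J\cap J'}3^{|T|}\le\sum_{h=0}^m\binom mh\Big(\frac{3m}w\Big)^h\le e^{3m^2/w}.$$
The distance between $o'$ and $o$ is $\frac12\mathbb E|\mathcal L-1|\le\frac12\sqrt{\mathbb E\mathcal L^2-1}$. Adding the two contributions proves the lemma. ∎

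**Proof of Lemma 4.2.** Condition on $P,\Lambda,J,t,j,v$ and on all coordinates of $s$ except $s_*=s_{(j,c_j)}$. This determines whether $j$ is pivotal. Suppose it is.

The probability of drawing $v$ is then the same under both values of $s_*$. So $s_*$ is still uniform, and so is $y=s_*v_{(j,c_j)}$. The sequence $S'$ is a Poisson thinning that retains only examples avoiding the coordinate $(j,c_j)$. Neither the probabilities nor the labels of those examples involve $s_*$. Thus $S'$ is conditionally independent of $y$, and the conditional expectation is zero. ∎

**Proof of Theorem 2.1.** *Parameters.* Let $\delta=\eta/20$ and $m=\lceil(r/\delta)^{\max\{C'_d,2\}}\rceil$. Let $w$ be the least odd integer that is at least $m^2/\delta^2$. Choose $C_d$ so that $K\ge(2mw/\delta)^2$, which is possible because $r/\eta\ge4$. Since $n\ge K$, we have $q\ge2$ and
$$\frac{2m}{q+1}\le\frac{2mw}n\le\frac1{\sqrt n}\le\frac\delta3. \tag{5}$$
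Draw all random objects as in Section 4. We omit the argument $v$ from $G$, and put $g=2G-1$ and $\Delta=\Delta_{d,k}(Z,v)$.

*Step 1: the groups are small and overlap little.* Let $\mathcal E$ be the event that $|\bigcup_{l\in J}I_l|\le k$ and that no point lies in more than $r$ of these groups. It is determined by $(Z,v,J)$.

The expected size of the union is at most $3N\cdot2mw/n$. By Markov's inequality, the size exceeds $k$ with probability at most $6mw/K\le\delta$. By (5) and $n^{r/2}\ge N$, the expected number of points in more than $r$ groups is at most
$$3N\binom m{r+1}\Big(\frac2{q+1}\Big)^{r+1}\le3Nn^{-(r+1)/2}\le\frac3{\sqrt n}\le\delta .$$
So $\Pr[\mathcal E^c]\le2\delta$.

*Step 2: an accurate learner separates $S$ from $S'$.* Define
$$W=\frac{2w}{w+1}\,\mathbf 1\{j\text{ is pivotal}\}.$$
Then $0\le W\le2$. Since $j$ is uniform in $[w]$ and independent of $(Z,v,s)$, we have $\mathbb E[W\mid Z,v,s]=1$.

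Averaging $W$ over $j\in J$ alone gives a rescaled hypergeometric variable with mean $1$ and variance at most $1/m\le\delta^2$. Given $J$, the choice of $j$ is independent of $(S,v,s)$. Hence
$$\big|\mathbb E[Wy\,g(S)]-\mathbb E[y\,g(S)]\big|\le\delta .$$
By the choice of $w$ and (5), the distance in Lemma 4.1 is at most $2\delta$. So $\mathbb E[y\,g(Z)]\le\mathbb E[y\,g(S)]+4\delta$. Lemma 4.2 gives $\mathbb E[Wy\,g(S')]=0$. Combining these three facts,
$$\mathbb E[y\,g(Z)]\le2\,\mathbb E\big[W\,|G(S)-G(S')|\big]+5\delta. \tag{6}$$

*Step 3: a datamodel does not separate them.* For each of the countably many pairs $(Z,v)$, fix a datamodel $\psi\circ L$ of order $d$ with error at most $\Delta+\delta$. On $\mathcal E$, both $x$ and $x|_{I_j\to0}$ have at most $k$ zeros, so
$$|G(S)-G(S')|\le2(\Delta+\delta)+\big|\psi(L(x))-\psi(L(x|_{I_j\to0}))\big| .$$
Conditionally on any $(Z,v,J)$ in $\mathcal E$, Theorem 3.1 bounds the expectation of the last term by $\delta$. Off $\mathcal E$ we use $|G(S)-G(S')|\le1$. Since $\mathbb E[W\mid Z,v]=1$ and $W\le2$,
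$$\mathbb E\big[W\,|G(S)-G(S')|\big]\le2\,\mathbb E\Delta+2\delta+2\delta+4\delta. \tag{7}$$

*Step 4: choose the task and the size.* Regard
$$X=\mathrm{acc}-\tfrac12-2\,\mathbb E[\Delta\mid s,P,M]$$
as a function of the task $(s,P)$ and the size $M$. We have $\mathbb E[y\,g(Z)]=2\,\mathbb E[\mathrm{acc}]-1$, so (6) and (7) give $\mathbb EX\le10.5\,\delta$.

Always $X\ge-\frac32$. By Chebyshev's inequality, $\Pr[M\notin[N,4N]]\le3/N\le\delta$. Therefore
$$\mathbb E\big[X\,\big|\,M\in[N,4N]\big]\le\frac{12\delta}{1-\delta}\le\eta .$$
Some task and some size in $[N,4N]$ thus have $X\le\eta$, which is (1). ∎
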